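\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}

\title{\bfseries\sffamily Safe Gradient Flow for Bilevel Optimization:\\ A Multiplier-Free Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bilevel optimization, one objective is minimized subject to the optimality of another. Sharifi, Abolfazli, Yazdandoost Hamedani and Fazlyab approach such problems by passing a gradient flow through a safety filter, and prove an $\mathcal O(1/t)$ rate for the mean squared hyper-gradient. We give a shorter, self-contained proof of their theorem. Instead of solving the quadratic program that defines the filter, we compare its output with one explicit admissible velocity. A single inequality then replaces the formula for the dual variable, the bound on that variable, and the conversion from velocities to hyper-gradients. The same inequality gives their theorem on the inversion-free flow. The two weights in the resulting Lyapunov function are sharp, and depend on neither the barrier gain nor the initial point.
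\end{abstract}

\section{Introduction}
Bilevel problems model a decision that must anticipate an optimal response, as in hyperparameter selection and leader--follower games. Without constraints at either level, they read
\begin{equation}\label{BLO}\tag{BLO}
\min_{x\in\R^n}\ \ell(x):=f(x,y^\star(x))\qquad\text{s.t.}\qquad y^\star(x)=\argmin_{y\in\R^m}g(x,y).
\end{equation}
For strongly convex $g(x,\cdot)$, Sharifi et al.\ \cite{SGF} proposed to move $(x,y)$ with the velocity nearest to $-\nabla f$ among those that make $\nabla_y g$ decay at a prescribed exponential rate. Their main result, \cite[Theorem 1]{SGF}, gives a Lyapunov function and a convergence rate for this \emph{safe gradient flow}. A companion result, \cite[Theorem 2]{SGF}, treats a relaxed, inversion-free filter by a separate argument.

In this paper, we derive both theorems from one observation. A filter of either kind does not restrict motion that leaves $\nabla_y g$ unchanged to first order, and the surrogate hyper-gradient lifts to such a motion. Comparing the filtered velocity with a competitor built from this lift gives the required descent in a few lines (Lemma~\ref{lem:key}). We do not solve the quadratic program to obtain it, and we use no lemma from \cite{SGF}.

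\subsection{Related Work}
Projected gradient flows for equality constraints go back to \cite{Tanabe,Yamashita}. They are usually studied by splitting the velocity into a null-space part and a range-space part \cite{FAD}; see \cite{GF} for their history. The barrier-function viewpoint and the name of the flow are due to Allibhoy and Cort\'es \cite{AC}.

Apart from \cite{SGF}, the closest results are \cite[Theorem 2]{ODCGM} and \cite[Theorem 1]{FL}. Both show that the objective plus a multiple of a norm of the constraint decreases along such a flow. We compare with them in Remark~\ref{rem:general}. The follow-up papers \cite{PGD,QCQP} study discrete-time versions of the inversion-free flow, while \cite{LKK,PID} study other continuous-time bilevel dynamics. We know of no later proof of the two theorems of \cite{SGF}.

Our ingredients are classical. The vectors $u$ and $d$ below are the reduced-gradient direction and the feasibility step of variable elimination \cite[Section 15.3]{NW}. Their combination is, up to scaling the upper-level step, the prediction-correction velocity of \cite[Appendix B]{SGF}, which follows \cite{PC}. Lemma~\ref{lem:standard} is standard \cite[Lemma 2.2]{GW}. The Lyapunov functions, the invariance arguments and the final integration are those of \cite{SGF}. Our contribution is the comparison argument of Lemma~\ref{lem:key}, together with the sharpness of the weights it yields.

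\subsection{Notation}
We write $z=(x,y)$ and $\nabla f=(\nabla_xf,\nabla_yf)$, and use $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. We abbreviate
\[
G:=\nabla_yg,\qquad B:=\nabla^2_{yx}g\in\R^{m\times n},\qquad H:=\nabla^2_{yy}g,\qquad J:=[\,B\ \ H\,],
\]
so that $J$ is the Jacobian of $G$. The argument $z$ is omitted when it is clear.

\subsection{Preliminaries}
Our hypotheses are those of \cite{SGF}.

\begin{assumption}\label{as:f}
The function $f$ is $C^1$. On $\R^{n+m}$, the maps $\nabla_xf$ and $\nabla_yf$ are bounded in norm by $C_x^f,C_y^f>0$ and have Lipschitz constants $L_x^f,L_y^f$.
\end{assumption}

\begin{assumption}\label{as:g}
Each $g(x,\cdot)$ is $C^2$ and $\mu_g$-strongly convex. The map $G$ is $L^g_{yx}$-Lipschitz in $x$ and $L^g_{yy}$-Lipschitz in $y$. The maps $B$ and $H$ have Lipschitz constants $C^g_{yx},C^g_{yy}$ on $\R^{n+m}$.
\end{assumption}

In particular, $\|B\|\le L^g_{yx}$ and $\|H^{-1}\|\le1/\mu_g$. Let $C>0$ be any bound on $\|\nabla f\|$, for instance $((C_x^f)^2+(C_y^f)^2)^{1/2}$. Define the surrogate hyper-gradient $F$ and the constant $c$ by
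\begin{equation}\label{eq:Fc}
F:=\nabla_xf-B^\top H^{-1}\nabla_yf,\qquad c:=\frac{\mu_g^2}{\mu_g^2+(L^g_{yx})^2}.
\end{equation}
The next lemma defines the constant $M_1$ that appears in both theorems.

\begin{lemma}\label{lem:standard}
Under Assumption~\ref{as:g}, for all $(x,y)$,
\begin{equation}\label{eq:dist}
\|y-y^\star(x)\|\le\|G(x,y)\|/\mu_g.
\end{equation}
If Assumption~\ref{as:f} also holds, there is $M_1>0$ such that, for all $(x,y)$,
\begin{equation}\label{eq:M1}
\|\nabla\ell(x)-F(x,y)\|\le M_1\|y-y^\star(x)\|.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemmas}.
\end{proof}

From now on, $M_1$ is any constant satisfying \eqref{eq:M1}. Together, \eqref{eq:dist} and \eqref{eq:M1} give
\begin{equation}\label{eq:ell}
\|\nabla\ell(x)\|^2\le2\|F\|^2+\frac{2M_1^2}{\mu_g^2}\|G\|^2.
\end{equation}

\section{Convergence of the Safe Gradient Flow}
Given a gain $\alpha>0$, the safe gradient flow is
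\begin{equation}\label{SGF}\tag{SGF}
\dot z=\argmin_{w\in K(z)}\|w+\nabla f(z)\|,\qquad K(z):=\{w\mid Jw=-\alpha G\}.
\end{equation}
Two features of the set $K(z)$ of admissible velocities matter for us:
\begin{enumerate}
\item It is unchanged by adding an element of $\ker J$.
\item It contains the Newton velocity $d=(0,-\alpha H^{-1}G)$, whose length is at most $\alpha\|G\|/\mu_g$.
\end{enumerate}
Any filter with the first feature decreases $f$ at rate $c\|F\|^2$, up to an error controlled by the length of an arbitrary admissible velocity.

\begin{lemma}[Descent under a safety filter]\label{lem:key}
Let Assumption~\ref{as:g} hold, let $f$ be differentiable, and fix $z$. Suppose $K\subseteq\R^{n+m}$ satisfies $K+\ker J=K$, and let $p$ be a point of $K$ nearest to $-\nabla f$. Then
\[
\nabla f^\top p\le-c\|F\|^2+\|\nabla f\|\,\|d\|\qquad\text{for every }d\in K.
\]
\end{lemma}
\begin{proof}
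See Appendix~\ref{app:lemmas}.
\end{proof}

This yields \cite[Theorem 1]{SGF}. The original statement asserts that suitable $\beta,c>0$ exist; here they are specified. As in \cite{SGF}, optimal values that enter a Lyapunov function are understood to be finite.

\begin{theorem}[Convergence of \eqref{SGF}]\label{thm:main}
Let Assumptions~\ref{as:f} and~\ref{as:g} hold, and let $z(t)=(x(t),y(t))$ solve \eqref{SGF} from an arbitrary initial point. With $f^\star:=\inf\ell$, any $\beta\ge C/\mu_g$, and $c$ as in \eqref{eq:Fc}, put
\[
\E(t):=f(z(t))-f^\star+\beta\|G(z(t))\|+c\int_0^t\|F(z(\tau))\|^2\,d\tau.
\]
\begin{enumerate}
\item For all $t\ge0$, $\ \|G(z(t))\|=e^{-\alpha t}\|G(z(0))\|$.
\item For all $t\ge0$, $\ \dot\E(t)\le0$. For all $t>0$,
\[
\frac1t\int_0^t\|\nabla\ell(x(\tau))\|^2\,d\tau\le\frac{2\E(0)}{ct}+\frac{1-e^{-2\alpha t}}{\alpha t}\,\frac{M_1^2}{\mu_g^2}\,\|G(z(0))\|^2.
\]
\end{enumerate}
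\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}[Comparison with \cite{SGF}]
The original proof solves the quadratic program, obtaining the multiplier $\lambda=-(JJ^\top)^{-1}(J\nabla f-\alpha G)$, and expresses $\dot\E$ through $\lambda$ and $\|\dot z\|^2$. It bounds $\|F\|$ by the velocity using an auxiliary lemma and a tuned Young inequality, and then bounds $\lambda$ along the trajectory. Lemma~\ref{lem:key} replaces all of these steps. We obtain the same $c$, and our $\beta$ involves none of $\alpha$, $z(0)$ and $L^g_{yy}$. Appendix~\ref{app:extra} shows that the weight $\beta$ intended in the original proof is covered as well.

That proof also uses $f(z(t))\ge f^\star$, which can fail when $G\ne0$ (Section~\ref{sec:beta}). The theorem is unaffected, since the correct inequality $f+\beta\|G\|\ge f^\star$ suffices.
\end{remark}

\begin{remark}[Comparison with \cite{ODCGM,FL}]\label{rem:general}
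These results do not apply as stated. The first requires $\{\|G\|\le r\}$ to be compact, but this set contains the graph of $y^\star$. The second requires $f$ to be bounded below on the whole space. Their approach can be adapted, and then takes three steps: write the velocity using $(JJ^\top)^{-1}$, bound its range-space part, and compare the projected gradient with $F$. Lemma~\ref{lem:key} reaches $F$ directly, without a projection matrix, pseudoinverse or least-squares multiplier.
\end{remark}

\section{Convergence of the Inversion-free Flow}
\subsection{The Relaxed Filter}
Let $h:=\|G\|^2$ and fix a tolerance $\varepsilon>0$. The relaxed filter of \cite{SGF} only asks that $\dot h\le-\alpha(h-\varepsilon^2)$. Since $\nabla h=2J^\top G$, the resulting flow is
\begin{equation}\label{RXGF}\tag{RXGF}
\dot z=\argmin_{w\in K_\varepsilon(z)}\|w+\nabla f(z)\|,\qquad
K_\varepsilon(z):=\{w\mid 2G^\top Jw\le-\alpha(h-\varepsilon^2)\}.
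\end{equation}
This constraint also depends on $w$ only through $Jw$, so $K_\varepsilon(z)+\ker J=K_\varepsilon(z)$.

\subsection{Convergence Analysis}
The case $d=0$ of Lemma~\ref{lem:key} gives \cite[Theorem 2]{SGF}.

\begin{theorem}[Convergence of \eqref{RXGF}]\label{thm:relaxed}
Let Assumption~\ref{as:g} hold, let $f$ be $C^1$, and let $z(t)$ solve \eqref{RXGF} with $h(z(0))\le\varepsilon^2$. Put $f^\star_\varepsilon:=\inf\{f(z)\mid h(z)\le\varepsilon^2\}$. Then
\[
\E_\varepsilon(t):=f(z(t))-f_\varepsilon^\star+c\int_0^t\|F(z(\tau))\|^2\,d\tau
\]
is nonincreasing. If \eqref{eq:M1} holds, as it does under Assumption~\ref{as:f}, then for all $t>0$,
\[
\frac1t\int_0^t\|\nabla\ell(x(\tau))\|^2\,d\tau\le\frac{2M_1^2}{\mu_g^2}\,\varepsilon^2+\frac{2}{ct}\big(f(z(0))-f^\star_\varepsilon\big).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:relaxed}.
\end{proof}

The statement in \cite{SGF} leaves \eqref{eq:M1} and the condition $h(z(0))\le\varepsilon^2$ implicit, but its proof uses both. Section~\ref{sec:beta} shows that the latter cannot be dropped.

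\section{Examples}
Two examples with $n=m=1$ show that, given only $C$, $\mu_g$ and $L^g_{yx}$, neither weight in Theorem~\ref{thm:main} can be improved. Both examples satisfy Assumptions~\ref{as:f} and~\ref{as:g}.

\subsection{Sharpness of the Penalty Weight}\label{sec:beta}
Take $f=Cy$ and $g=\mu_gy^2/2$, so that $F$, $\ell$ and $f^\star$ all vanish. Along \eqref{SGF}, $y(t)=e^{-\alpha t}y(0)$. If $y(0)<0$, then $f(z(t))<f^\star$ for all $t$, and
\[
\E(t)=(\beta\mu_g-C)\,|y(0)|\,e^{-\alpha t}.
\]
This is increasing for every $\beta<C/\mu_g$.

In the same example, $f^\star_\varepsilon=-C\varepsilon/\mu_g$. From an infeasible start $y(0)<-\varepsilon/\mu_g$, the upper bound in Theorem~\ref{thm:relaxed} would be negative for small $t$.

\subsection{Sharpness of the Descent Constant}
Take $f=C\sin x$ and $g=\mu_gy^2/2-L^g_{yx}xy$, and start at the origin, so that $G(z(t))\equiv0$. At $t=0$, we have $F=C$ and $\nabla f=(C,0)$, and $K$ is the line spanned by $(\mu_g,L^g_{yx})$. Projecting onto this line gives $\nabla f^\top\dot z=-cC^2$. Any larger constant in place of $c$ therefore makes $\dot\E(0)>0$, whatever the value of $\beta$.

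\section{Conclusion and Future Work}
We obtained the convergence theorems for the safe gradient flow and its inversion-free variant from one comparison inequality, applied first with the Newton velocity and then with the zero velocity. The inequality holds for every nearest-point filter that constrains a velocity $w$ only through $Jw$. It would be interesting to find an analogue for the discrete-time filter of \cite{QCQP}, whose quadratic constraint lacks this invariance.

\appendix
\section{Proofs and Additional Material}
Appendices~\ref{app:lemmas}--\ref{app:relaxed} contain the complete proofs of both theorems. They do not use Appendix~\ref{app:extra}.

\subsection{Proofs of Lemmas~\ref{lem:standard} and~\ref{lem:key}}\label{app:lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:standard}]
Strong convexity and $G(x,y^\star(x))=0$ give $\mu_g\|y-y^\star(x)\|^2\le G(x,y)^\top(y-y^\star(x))$, which implies \eqref{eq:dist}.

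By the implicit function theorem, $y^\star$ has Jacobian $-H^{-1}B$, evaluated at $(x,y^\star(x))$. Hence $\nabla\ell(x)=F(x,y^\star(x))$, and \eqref{eq:M1} follows once $F$ is Lipschitz. The identity $H_1^{-1}-H_2^{-1}=H_1^{-1}(H_2-H_1)H_2^{-1}$ shows that $H^{-1}$ is Lipschitz. Thus $F$ is built by sums and products from the bounded Lipschitz maps $\nabla_xf$, $\nabla_yf$, $B^\top$ and $H^{-1}$, so it is Lipschitz.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $u:=(F,-H^{-1}BF)$. By \eqref{eq:Fc} and $\|H^{-1}B\|\le L^g_{yx}/\mu_g$,
\[
Ju=0,\qquad\nabla f^\top u=\|F\|^2,\qquad c\|u\|^2\le\|F\|^2.
\]
Therefore $a:=\nabla f-cu$ satisfies
\begin{equation}\label{eq:a}
\|a\|^2=\|\nabla f\|^2-2c\|F\|^2+c^2\|u\|^2\le\|\nabla f\|^2-c\|F\|^2.
\end{equation}
The vector $r:=p+\nabla f$ is a shortest element of $K+\nabla f$. This set contains $r+\ker J$, so $r\perp\ker J$. It also contains $(d-cu)+\nabla f=a+d$, so $\|r\|\le\|a\|+\|d\|$. These two facts and \eqref{eq:a} give
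\[
\nabla f^\top p+\|\nabla f\|^2=\nabla f^\top r=a^\top r\le\|a\|^2+\|a\|\,\|d\|\le\|\nabla f\|^2-c\|F\|^2+\|\nabla f\|\,\|d\|.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Along the flow, $\dot G=J\dot z=-\alpha G$. This proves the first claim, which in turn gives $\frac{d}{dt}\|G\|=-\alpha\|G\|$, even when $G=0$. Lemma~\ref{lem:key} with $p=\dot z$ and $d=(0,-\alpha H^{-1}G)\in K(z)$ yields
\[
\dot\E=\nabla f^\top\dot z+c\|F\|^2-\alpha\beta\|G\|\le\alpha\Big(\frac{C}{\mu_g}-\beta\Big)\|G\|\le0.
\]
By \eqref{eq:dist}, $f(x,y)\ge\ell(x)-C\|y-y^\star(x)\|\ge f^\star-\beta\|G\|$. Hence
\[
c\int_0^t\|F\|^2\,d\tau\le\E(t)\le\E(0).
\]
To finish, average \eqref{eq:ell} over $[0,t]$, using the first claim and $2\int_0^te^{-2\alpha\tau}d\tau=(1-e^{-2\alpha t})/\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:relaxed}}\label{app:relaxed}
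\begin{proof}
The constraint in \eqref{RXGF} says that $e^{\alpha t}(h-\varepsilon^2)$ is nonincreasing. Thus $h\le\varepsilon^2$ along the flow, so $0\in K_\varepsilon(z(t))$ and $f(z(t))\ge f^\star_\varepsilon$. Lemma~\ref{lem:key} with $d=0$ gives $\dot\E_\varepsilon\le0$, whence $c\int_0^t\|F\|^2d\tau\le f(z(0))-f^\star_\varepsilon$. To finish, average \eqref{eq:ell} over $[0,t]$, using $\|G\|\le\varepsilon$.
\end{proof}

\subsection{Additional Remarks}\label{app:extra}
Throughout this subsection, Assumptions~\ref{as:f} and~\ref{as:g} hold.

\begin{remark}[Well-posedness]
The theorems concern a given solution, and their proofs apply on any interval $[0,T)$ where it exists. For completeness, we check that the solution exists for all time and is unique. The closed forms of \eqref{SGF} and \eqref{RXGF}, as displayed in \cite{SGF}, are respectively
\[
\dot z=-\nabla f+J^\top(JJ^\top)^{-1}(J\nabla f-\alpha G),\qquad
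\dot z=-\nabla f-\frac{\max\{0,\,\alpha(h-\varepsilon^2)-\nabla h^\top\nabla f\}}{\|\nabla h\|^2}\,\nabla h.
\]
The first field is locally Lipschitz because $JJ^\top\succeq H^2\succeq\mu_g^2I$. The second is locally Lipschitz where $G\ne0$, because $\nabla_yh=2HG\ne0$ there. Near a zero of $G$, the velocity $-\nabla f$ is admissible, so the field of \eqref{RXGF} equals $-\nabla f$. Local existence and uniqueness follow from the Picard--Lindel\"of theorem.

For any admissible $d$, we have $\|\dot z+\nabla f\|\le\|d+\nabla f\|$, so $\|\dot z\|\le2C+\|d\|$. The vectors $d$ used in the two proofs stay bounded. Hence the speed is bounded, and the solutions extend to $[0,\infty)$.
\end{remark}

\begin{remark}[The weight in the original proof]
The multiplier bound in \cite[(15)]{SGF} leads to
\[
\beta_0=\frac{C'}{\mu_g}+\frac{\alpha\|G(z(0))\|}{\mu_g^2},\qquad C':=\frac{L^g_{yx}C_x^f+L^g_{yy}C_y^f}{\mu_g}.
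\]
(That formula prints $C^g_{yx},C^g_{yy}$ where the norm bounds $L^g_{yx},L^g_{yy}$ are needed.) Our argument also covers this value.

In the last paragraph of the proof of Lemma~\ref{lem:key}, replace $a$ by the shortest vector $q$ of $\nabla f+\ker J$. Since $\|q\|\le\|a\|$, the same lines give $\nabla f^\top p\le-c\|F\|^2+\|q\|\,\|d\|$. The vector $(0,H^{-1}J\nabla f)$ lies in $\nabla f+\ker J$, so $\|q\|\le C'$. Moreover, $\|\nabla_yf\|\le C'$ because $L^g_{yy}\ge\mu_g$. Both uses of $C$ in Appendix~\ref{app:main} can therefore be replaced by $C'$. Thus Theorem~\ref{thm:main} holds for every $\beta\ge\min\{C,C'\}/\mu_g$, including $\beta_0$.
\end{remark}

\end{document}
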